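# Elementary proofs of corrected oracle theorems for frontier estimation with unobserved heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Simar, Vanhems and Van Keilegom estimate a production frontier conditionally on a latent variable, recovered as a conditional rank. They state that this first step changes neither the Weibull limit of the FDH estimator nor the normal limit of the order-$m$ estimator. We show that neither statement holds under the assumptions listed in their discussion paper, and we give elementary proofs of corrected versions, under standard conventions on the kernel and the design. For the FDH estimator we use a locally uniform form of their frontier conditions. We also assume, as their proof does tacitly, that the first-stage bias is small relative to the bandwidth. One exponential bound and a count of the firms near the frontier then show that the estimator equals its oracle version with probability tending to one. For the order-$m$ estimator we require an observed environmental variable, a locally bounded output and further regularity of the joint law with the instrument. A mean and variance calculation then gives the oracle property up to an explicit remainder. Normality follows when this remainder is negligible, a bandwidth restriction that cannot be dropped.

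**Key Words:** Unobserved Heterogeneity, Nonparametric Frontiers, Conditional Efficiency, Generated Covariates.

**JEL Classification:** Primary C13; secondary C14.

## 1 Introduction

The efficiency of a firm is judged by comparing its output with the largest output attainable from its inputs (Farrell, 1957). The free disposal hull (FDH) estimator of Deprins et al. (1984) replaces this benchmark by a sample maximum and has a Weibull limit (Park et al., 2000). The order-$m$ estimator of Cazals et al. (2002) is less sensitive to outliers and has a normal limit. Both can be made conditional on observed environmental variables (Daraio and Simar, 2005; Jeong et al., 2010).

Simar, Vanhems and Van Keilegom (2013), hereafter SVV, condition on an unobserved variable, estimated with the help of an instrument. Their Theorem 3.1 states that the Weibull limit is unaffected. Its proof rests on a uniform rate for conditional distribution estimators and on the limit theorem of Jeong et al. (2010). Their Theorem 3.2 makes the same claim for the normal limit. Its proof uses a linearization, a U-statistic, four moment bounds whose computation is omitted, the projection lemma of Powell et al. (1989) and a Fréchet derivative. We know of no other proofs.[^1]

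Our aim is to replace this machinery by two observations. Only a bounded number of firms compete for the maximum, so a small error in the latent variable is unlikely to move any of them across the edge of the kernel window. For a kernel average, the error is nearly constant across the window, and translating a kernel does not change its integral. The only outside results we use are the Chernoff and Hoeffding inequalities and the central limit theorem.

The theorems cannot be proved exactly as printed, because both have counterexamples. Besides standard conventions on the kernel and the design, we make the following changes.

- For the Weibull limit, we state the frontier conditions in locally uniform form and make explicit a bound on the first-stage bias that SVV's proof uses. The bias bound cannot be dropped.
- For the normal limit, we add regularity conditions (D1)–(D3) and one bandwidth restriction. The restriction cannot be dropped. We do not claim that (D1)–(D3) are minimal.

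The first proof takes about a page. The second is no shorter than SVV's outline, but it uses simpler tools and includes the computations.

Section 2 sets up the model and Section 3 states the results. Section 4 presents the counterexamples and Section 5 concludes. The assumptions and proofs are in the appendices.

[^1]: All statements about SVV refer to the discussion paper. We have not compared it with the journal version (Simar et al., 2016).

## 2 The Model

### 2.1 Conditional efficiency scores

A firm uses inputs $X=(X^1,X^{(-1)})\in\mathbb R_+^p$ to produce $Y\in\mathbb R_+$, under conditions $V\in[0,1]$ and $Z\in\mathbb R^d$. We write $\theta=(u,\bar z)$ for a value of $(V,Z)$. The frontier $\phi(\bar x,\theta)$ is the upper endpoint of the law of $Y$ given $X\le\bar x$ and $(V,Z)=\theta$. Vector inequalities are componentwise, and $\|\cdot\|$ is the maximum norm.

Fix $x$, $y>0$, $\theta_0=(v,z)$ and an integer $m\ge1$. Let $F(s|\theta)=P(Y\le s\mid X\le x,(V,Z)=\theta)$ and $F_0=F(\cdot|\theta_0)$. The quantities of interest are
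$$\phi_0=\phi(x,\theta_0),\qquad \lambda=\frac{\phi_0}{y},\qquad \lambda_m=\frac1y\int_0^\infty\{1-F_0(s)^m\}\,ds .$$

### 2.2 Unobserved heterogeneity

The variable $V$ is latent. It is uniform, independent of an instrument $W\in\mathbb R^q$, and $X^1=\psi(W,V)$ with $\psi(w,\cdot)$ strictly increasing. Hence $V=F_1(X^1|W)$, where $F_1$ is the conditional distribution function of $X^1$.

Let $T_i=(X_i,Y_i,V_i,Z_i,W_i)$, $i\le n$, be i.i.d. Let $K$ be the product kernel built from a univariate kernel $k$, and let $h_w$, $h_z$ and $h=h_v$ be bandwidths. The first stage is
$$\widehat V_i=\sum_j\omega_{ij}\mathbb 1(X_j^1\le X_i^1),\qquad \omega_{ij}=\frac{K_{ij}}{\sum_lK_{il}},\qquad K_{ij}=K\Big(\frac{W_j-W_i}{h_w}\Big).$$
With $\kappa(u)=k((u-v)/h)$ and $L_i=\mathbb 1(X_i\le x)K((Z_i-z)/h_z)$, the second stage is
$$\widehat\phi=\max\{Y_i: X_i\le x,\ |\widehat V_i-v|\le h,\ \|Z_i-z\|\le h_z\},\qquad
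\widehat F(s)=\frac{\sum_i\mathbb 1(Y_i\le s)L_i\kappa(\widehat V_i)}{\sum_iL_i\kappa(\widehat V_i)} .$$
Substituting $\widehat\phi$ and $\widehat F$ for $\phi_0$ and $F_0$ gives $\widehat\lambda$ and $\widehat\lambda_m$. A tilde denotes the oracle version, which uses $V_i$ in place of $\widehat V_i$. The effective sample sizes of the two stages are
$$M=nh_w^q,\qquad N=nhh_z^d,$$
and we put $b=N^{-1/(p+1)}$.

### 2.3 Related literature

The identification of $V$ goes back to Matzkin (2003) and Imbens and Newey (2009). Stute (1984) studied kernel regression on unconditional ranks. Mammen et al. (2012) treat general generated covariates by empirical process methods. Their expansion has a remainder of the same form as ours: the squared first-stage error divided by the bandwidth.

Several ingredients below are borrowed. Comparing the estimated window with slightly perturbed true windows is SVV's idea. The volume computation at the frontier is that of Park et al. (2000), and Daouia et al. (2010) treat the FDH estimator as an ordinary i.i.d. maximum. Replacing an observation by an independent copy comes from Efron and Stein (1981); Chen et al. (2022) use it for two-step estimators. Changing summands one at a time is Lindeberg's (1922) device.

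## 3 Asymptotic Properties

We begin with the full frontier. The law $\mathrm{Weib}(\mu,r)$ has distribution function $1-\exp(-\mu t^r)$ for $t>0$. The assumptions are listed in Appendix A.

**Theorem 3.1.** *Assume (A0), (A1)(a), (A2), (A4), the bias condition (B) and the frontier condition (C). Then $P(\widehat\phi=\widetilde\phi)\to1$, and*
$$N^{1/(p+1)}(\phi_0-\widehat\phi)\xrightarrow{d}\mathrm{Weib}(\mu,p+1),\qquad
N^{1/(p+1)}(\lambda-\widehat\lambda)\xrightarrow{d}\mathrm{Weib}(\mu y^{p+1},p+1).$$
*Here $\mu=2^{d+1}f_0/\{(p+1)!\,\alpha_1\cdots\alpha_p\}$, where $f_0$ is the joint density at the frontier point and the $\alpha_j$ are the slopes of the frontier in the inputs.*

The exact equality with the oracle is stronger than SVV's conclusion. Condition (B) is automatic if $h_w=o(h)$. It holds throughout the range (A1)(a) if $f_W$ is Lipschitz and the relevant values of $W$ stay away from the boundary of its support, since the bias is then $O(h_w^2)$. We use (B) only to obtain $\widehat V_i-V_i=o_P(h)$ for certain firms. The proof therefore also applies whenever the uniform rate invoked by SVV is valid.

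We next consider the order-$m$ score. Put $\ell(\theta)=P(X\le x\mid (V,Z)=\theta)f_{V,Z}(\theta)$.

**Theorem 3.2.** *Assume (A0), (A1)(a),(c), (A2)–(A6) and (D1)–(D3).*

*(i) We have $\widehat\lambda_m-\widetilde\lambda_m=o_P(N^{-1/2})+O_P(1/(Mh))$.*

*(ii) If also $\sqrt N=o(Mh)$, then $\widehat\lambda_m-\widetilde\lambda_m=o_P(N^{-1/2})$ and $\sqrt N(\widehat\lambda_m-\lambda_m)\xrightarrow{d}\mathcal N(0,\sigma^2)$, where*
$$\sigma^2=\mathrm{Var}\big(A\mid(V,Z)=\theta_0\big)\,f_{V,Z}(\theta_0)\Big(\int k^2\Big)^{d+1},$$
$$A=\frac{m\,\mathbb 1(X\le x)}{y\,\ell(\theta_0)}\int_0^\infty F_0(s)^{m-1}\{F_0(s)-\mathbb 1(Y\le s)\}\,ds .$$

This is SVV's variance, after the substitution $s=uy$ in their formula.

**Remark 3.1.** Since $Mh^2\to\infty$, the restriction in (ii) is automatic when $N=O(M)$, that is, when the first stage averages over at least as many firms as the second. Multiplying by $y$ gives the corresponding results for the order-$m$ frontier.

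## 4 Illustrative Examples

Both examples satisfy (A0) and the assumptions that SVV list for the theorem concerned. They are verified in Appendix B. Let $H$ be a $C^2$ distribution function on $\mathbb R$ that increases strictly from $0$ to $1$ on $[0,1]$, with $H(t)=t$ on $[1/4,3/4]$. We take $d=1$ and $v=z=1/2$.

### 4.1 First-stage bias

Let $W^1$, $W^2-W^1$, $V$, $X^2$, $X^3$, $Z$ and $U$ be independent and uniform on $[0,1]$. Set
$$X^1=W^1+H^{-1}(V),\qquad Y=U\varphi,\qquad \varphi=1+\chi(V)X^1+X^2+X^3+\gamma V .$$
Here $\gamma$ is a large constant, and $\chi$ is a smooth function with values in $[0,1]$, supported in $(1/4,3/4)$ and equal to $1$ near $1/2$. Take $x=(1,1/2,1/2)$, $h_w=n^{-0.1}$, $h=n^{-0.15}$ and $h_z=n^{-0.3}$. Then
$$N^{1/4}(\phi_0-\widehat\phi)\xrightarrow{P}-\infty .$$
Condition (C) holds, so (B) cannot be dropped. SVV take the first-stage bias to be $O(h_w^2)$, but near the boundary of the support of $W$ it is of order $h_w$.

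### 4.2 First-stage noise

Let $W$ have density $w+1/2$ on $[0,1]$, and let $V$ and $Z$ be uniform on $[0,1]$, all independent. Put $X=W+H^{-1}(V)$. Given these variables, let $Y$ have density
$$1+|V-\tfrac12|\,(W-\tfrac7{12})\,(2s-1),\qquad 0\le s\le1 .$$
Take $x=2$, $y=m=1$, $h=h_z=n^{-0.2}$ and $h_w=n^{-0.55}$. Then (D1)–(D3) hold and
$$Mh\,(\widehat\lambda_1-\widetilde\lambda_1)\xrightarrow{P}-\frac{k(0)}{288}\int k^2 .$$
Since $\sqrt N/(Mh)=n^{0.05}$, both parts of SVV's Theorem 3.2 fail, and the remainder in our part (i) is attained. In SVV's proof this term is lost when a factor $1+o_P(1)$ is taken out of a sum whose terms cancel.

## 5 Conclusions

Under the corrected assumptions, the Weibull limit follows from counting firms near the frontier, and the normal limit from the first two moments of one sum. We leave open how far (D1)–(D3) can be weakened, and whether higher-order smoothness removes the bandwidth restriction.

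## Appendix A: Proofs of the Asymptotic Results

### Assumptions

Write $\bar h=\max(h,h_z,h_w)$ and $\pi(w)=EK((W-w)/h_w)$. The constants $c,C>0$ may change from line to line, and $n$ is taken large. Our conventions are as follows.

**(A0)** $\bar h\to0$, the point $\theta_0$ is interior to the support of $(V,Z)$, and $k$ is a density that is positive on $(-1,1)$. On the support of $W$, $\pi(w)\ge ch_w^q$; under (A4) this holds for any convex support. Derivatives in $w$ are understood on a convex set containing the support.

The next six assumptions are SVV's.

**(A1)** (a) $N\to\infty$, $Mh^2/\log n\to\infty$ and $h_w^2=o(h)$. (b) $N\bar h^{2(p+1)}\to0$. (c) $N\bar h^4\to0$.

**(A2)** $k$ is symmetric and $C^2$, with support $[-1,1]$.

**(A3)** $W$ and $Z$ have compact supports.

**(A4)** $F_1(\cdot|w)$ is $C^2$ in $w$ with bounded derivatives, and $f_W$ is bounded below on its support.

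**(A5)** $F(s|\theta)$ is $C^2$ in $\theta$ with bounded derivatives.

**(A6)** The densities $f_{V,Z}$ and $f=f_{X,Y,V,Z}$ are continuous on their supports, and $f_{V,Z}$ is bounded below.

For the Weibull limit SVV also impose conditions (C1)–(C4). These require free disposability,[^2] a positive density at the frontier, convergence of the density given the window, and continuously differentiable scores with nonzero slopes. Their (C2) requires that the frontier at $x$ rise by only $o(b)$ over the window. We use the following form of these conditions, with $I=[v-2h,v+2h]$.

**(C)** The density $f$ vanishes above the frontier, and tends to $f_0>0$ as $(x,\phi_0,\theta_0)$ is approached from below the frontier. The function $\phi$ is nondecreasing in the inputs and continuous near $(x,\theta_0)$. The function $\phi(\cdot,\theta_0)$ is differentiable at $x$, with gradient $\alpha$ having positive components. For every $C$,
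$$\phi(\bar x,\theta)-\phi(\bar x,\theta_0)=o(b)\quad\text{uniformly in }\|\bar x-x\|\le Cb,\ u\in I,\ \|\bar z-z\|\le h_z .$$

The last requirement is a two-sided, uniform version of (C2) on a wider window; SVV's proof also widens the window. If $\phi$ is $C^2$ near $(x,\theta_0)$ and (A1)(b) holds, then $\bar h^2=o(b)$, and Taylor's formula shows that the two versions are equivalent. Both then say that $h|\partial_v\phi|+h_z\|\nabla_z\phi\|=o(b)$.

The first-stage bias is
$$B_n(s,w)=\pi(w)^{-1}E\big[K((W-w)/h_w)\{F_1(s|W)-F_1(s|w)\}\big].$$
By (A4) it is always $O(h_w)$.

**(B)** $B_n(s,w)=o(h)$ uniformly over the $(s,w)$ for which $(s,F_1(s|w))$ lies in some fixed neighborhood of $(x^1,v)$.

The remaining conditions concern Theorem 3.2 only. Let $\tau=F_1(x^1|W)$, and let $\Delta$ be the distance from $W$ to the complement of its support.

**(D1)** $d\ge1$, $\ell(\theta_0)>0$, and $Y\le y_*<\infty$ whenever $X\le x$ and $(V,Z)$ is near $\theta_0$. The density of $(X^{(-1)},Y,V,Z)$ given $W=w$, viewed as a function of $\theta$ with values in $L^1$, is bounded and Lipschitz near $\theta_0$, uniformly in $w$.

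**(D2)** For $u$ near $v$ and $w'$ near $w$, the derivative $\partial_uF_1(\psi(w,u)|w')$ exists and has bounded first and second derivatives in $w'$.

**(D3)** $f_W$ is Lipschitz on its support, and $P(|\tau-t|\le r,\ \Delta\le s)\le Crs$ for $t$ near $v$ and all $r,s>0$.

The last bound says that $\tau$ has a bounded density near $v$ and that its level sets do not run along the boundary of the support.

[^2]: Free disposability must be read within the range of the inputs, because (A3) and (A4) make $X^1$ bounded given $V=v$.

### The full frontier

**Lemma A.1.** *Assume (A0), (A1)(a) and (A2). Let $a_{ij}=a_n(T_i,T_j)\in[-1,1]$, and let $\bar a_i=E[K_{ij}a_{ij}\mid T_i]/\pi(W_i)$ for $j\ne i$. Then*
$$\max_i\Big|\sum_j\omega_{ij}a_{ij}-\bar a_i\Big|=o_P(h).$$

*Proof.* Fix $\varepsilon\in(0,1)$, condition on $T_i$, and write $\pi=\pi(W_i)$. The difference exceeds $\varepsilon h$ exactly when $\sum_j\zeta_j>0$, where $\zeta_j=K_{ij}(a_{ij}-\bar a_i-\varepsilon h)$. All the $\zeta_j$ are bounded by $C$. For $j\ne i$ they are i.i.d., with mean $-\varepsilon h\pi$ and second moment at most $C\pi$.

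Take $s=\varepsilon h/(2C)$. Since $e^t\le1+t+t^2$ for $|t|\le1$, we get $Ee^{s\zeta_j}\le1-\varepsilon^2h^2\pi/(4C)$ for $j\neq i$. Hence
$$P\Big(\sum_j\zeta_j>0\Big)\le e\cdot\exp(-c\varepsilon^2Mh^2)=o(1/n).$$
Apply the same bound to $-a_{ij}$ and sum over $i$. ∎

**Proof of Theorem 3.1.** Fix $t>0$. Call firm $i$ *extreme* if $X_i\le x$, $Y_i>\phi_0-bt$ and $\|Z_i-z\|\le h_z$.

*Counting extreme firms.* For $u\in I$ and $\|\bar z-z\|\le h_z$, write the inputs as $x-bs$ and the output as $\phi_0-br$. The extreme points below the frontier are those with
$$s\ge0,\qquad \{\phi_0-\phi(x-bs,\theta)\}/b\le r<t .$$
By (C), the lower bound on $r$ is $\alpha^\top s+o(1)$, uniformly in $\theta$ and in bounded $s$. It is nondecreasing in $s$, so the region is bounded. Its volume therefore tends to that of the simplex $\{s\ge0,\ \alpha^\top s\le r<t\}$, which is $t^{p+1}/\{(p+1)!\prod_j\alpha_j\}$. The density tends to $f_0$ there, and $nb^{p+1}hh_z^d=1$. So for Borel sets $S\subset I$,
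$$nP(\text{firm 1 is extreme},\ V_1\in S)=\frac{|S|}{2h}\,\mu t^{p+1}+o(1).\tag{A.1}$$

*The two windows contain the same extreme firms.* Lemma A.1, with $a_{ij}=\mathbb 1(X_j^1\le X_i^1)-V_i$, gives
$$\max_i|\widehat V_i-V_i-B_n(X_i^1,W_i)|=o_P(h).\tag{A.2}$$
Consider the extreme firms for which $V_i$ or $\widehat V_i$ lies in $[v-h,v+h]$. Since $B_n=O(h_w)$, they satisfy $V_i=v+o_P(1)$ uniformly. They also satisfy $X_i^1=x^1+o_P(1)$ uniformly, because lowering $x^1$ by a fixed amount lowers the frontier by a fixed amount for all $\theta$ near $\theta_0$. Thus (B) applies to them. For any $\varepsilon\in(0,1)$, with probability tending to one, they all have $|\widehat V_i-V_i|\le\varepsilon h$.

Such a firm can lie in one window and not in the other only if $\big||V_i-v|-h\big|\le\varepsilon h$. By (A.1), the expected number of extreme firms with this property tends to $2\varepsilon\mu t^{p+1}$. As $\varepsilon$ is arbitrary, the two windows contain the same extreme firms with probability tending to one.

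*Conclusion.* By (A.1), the probability that the true window contains no extreme firm is
$$P(\widetilde\phi\le\phi_0-bt)=\Big(1-\frac{\mu t^{p+1}+o(1)}n\Big)^n\to e^{-\mu t^{p+1}} .$$
This is the Weibull limit for $\widetilde\phi$. If the two windows contain the same nonempty set of extreme firms, then $\widehat\phi=\widetilde\phi$. Hence $\limsup P(\widehat\phi\ne\widetilde\phi)\le e^{-\mu t^{p+1}}$ for every $t$, and we let $t\to\infty$. Division by $y$ gives the result for $\widehat\lambda$. ∎

### The order-$m$ frontier

We use two standard inequalities for independent variables $\xi_j\in[0,1]$. Chernoff's bound says that their sum lies within a factor $2$ of its mean $\nu$, except with probability at most $2e^{-\nu/8}$. Hoeffding's (1963) inequality says that
$$P\Big(\Big|\sum_j\omega_j(\xi_j-E\xi_j)\Big|>t\Big)\le2\exp\Big(-2t^2\Big/\sum_j\omega_j^2\Big).$$

For a measurable function $a$ with $|a|\le1$, put
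$$\eta_i=a(Y_i)L_i,\qquad R(a)=\sum_i\eta_i\{\kappa(\widehat V_i)-\kappa(V_i)\}.$$
Let $\mathcal W=\sigma(W_1,\dots,W_n)$.

**Lemma A.2.** *Under the assumptions of Theorem 3.2(i), there are events $\Omega_n$ with $P(\Omega_n)\to1$ and variables $r_n=o_P(\sqrt N)+O_P(N/(Mh))$, neither depending on $a$, such that $E[\,|R(a)|\mathbb 1_{\Omega_n}\mid\mathcal W]\le r_n$.*

*Proof.* **Step 1: notation.** Put $\delta=h^2+h_w^2$ and $\delta_i=\delta+h_w\mathbb 1(\Delta_i\le h_w)$. By (A1), we have $\delta=o(h)$, $N\delta^2\to0$ and $1/M=o(\delta)$. By (D3), for $t$ near $v$ and $r\ge0$,
$$E\delta_i\le C\delta,\qquad P(|\tau_i-t|\le r+C\delta_i)\le C(r+\delta).\tag{A.3}$$
With probability tending to one, for all $i$,
$$\max_j\omega_{ij}\le\frac CM,\qquad \#\{j:\|W_j-W_i\|\le2h_w\}\le CM,\qquad \Big\|\sum_j\omega_{ij}(W_j-W_i)\Big\|\le C\delta_i .\tag{A.4}$$
The first two bounds follow from Chernoff's bound. The third is trivial if $\Delta_i\le h_w$. Otherwise, apply Lemma A.1 to the coordinates of $(W_j-W_i)/h_w$, set to zero when $K_{ij}=0$. Here $\bar a_i=O(h_w)$, because $k$ is symmetric and $f_W$ is Lipschitz, and $h_wh\le\delta$.

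From now on we condition on $\mathcal W$ and assume (A.4). The $O_P$ and $o_P$ bounds refer to the law of the $W_i$. We have $\widehat V_i=G_i(V_i)$, where
$$G_i(u)=\omega_{ii}+\sum_{j\ne i}\omega_{ij}\mathbb 1\{X_j^1\le\psi(W_i,u)\}$$
is independent of $T_i$. Let $g_i(u)=EG_i(u)$ and $\bar V_i=g_i(V_i)$. Then
$$g_i(u)-u=\omega_{ii}(1-u)+\sum_j\omega_{ij}\{F_1(\psi(W_i,u)|W_j)-F_1(\psi(W_i,u)|W_i)\}.$$
Expand in $W_j-W_i$ and use (A4), (D2) and (A.4). This gives $|g_i(u)-u|\le C\delta_i$ on $(0,1)$ and $|g_i'(u)-1|\le C\delta_i$ near $v$. Hoeffding's inequality gives
$$P(|G_i(u)-g_i(u)|>h)\le2e^{-cMh^2}\le n^{-2}.\tag{A.5}$$
Let $\Omega_n$ be the event that (A.4) holds and $\max_i|\widehat V_i-\bar V_i|\le h$. Then $P(\Omega_n)\to1$.

Almost surely, $X_i^1\le x^1$ if and only if $V_i\le\tau_i$. So by (D1), for $u$ near $v$, the function $\rho_i(u)=h_z^{-d}E[\eta_i|V_i=u]$ is $\mathbb 1(u\le\tau_i)$ times a bounded Lipschitz function. Also $E[|\eta_i|+\eta_i^2\mid V_i=u]\le Ch_z^d$. When we change variable to $t=g_i(u)\in I$, the function $\rho_i$ becomes $\bar\rho_i=(\rho_i/g_i')\circ g_i^{-1}$, and
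$$|\bar\rho_i(t)-\rho_i(t)|\le C\delta_i+C\,\mathbb 1(|t-\tau_i|\le C\delta_i).\tag{A.6}$$
In particular, $|\bar\rho_i(t)-\rho_i(v)|\le C\nu_i$ on $I$, where
$$\nu_i=h+\delta_i+\mathbb 1(|\tau_i-v|\le2h+C\delta_i).$$
We have $h\le\nu_i\le C$, and $\sum_i\nu_i=O_P(nh)$ by (A.3).

**Step 2: from $V_i$ to $\bar V_i$.** The terms $\eta_i\{\kappa(\bar V_i)-\kappa(V_i)\}$ are independent. By (A.6) and (A.3), their sum has mean
$$h_z^d\sum_i\int(\bar\rho_i-\rho_i)\,\kappa=O_P(N\delta)=o_P(\sqrt N).$$
The difference $\kappa(g_i(u))-\kappa(u)$ is bounded by $C\min(1,\delta_i/h)$ and vanishes outside a set of length $Ch$. So the variance of the sum is at most $Ch_z^d\sum_i\delta_i=O_P(N\delta/h)=o_P(N)$.

**Step 3: from $\bar V_i$ to $\widehat V_i$, the mean.** On $\Omega_n$, the rest of $R(a)$ equals $\sum_iD_i$, where
$$D_i=\eta_i\mathbb 1(\bar V_i\in I)\{\kappa(\widehat V_i)-\kappa(\bar V_i)\}.$$
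For $t\in I$, put $e_i(t)=G_i(g_i^{-1}(t))-t$. Then $E[D_i|G_i]=h_z^dJ_i$, with
$$J_i=\int_I\bar\rho_i(t)\{\kappa(t+e_i(t))-\kappa(t)\}\,dt .$$
We claim that
$$EJ_i^2\le C\nu_i/M,\qquad |EJ_i|\le C\nu_i/(Mh).\tag{A.7}$$
The second bound gives $\sum_i|ED_i|=O_P(N/(Mh))$.

To prove (A.7), write $e_i(t)=\sum_{j\ne i}\omega_{ij}\{\xi_j(t)-p_j(t)\}$. The indicators $\xi_j(t)$ are independent over $j$ and nondecreasing in $t$. Their means satisfy $\omega_{ii}+\sum_{j\ne i}\omega_{ij}p_j(t)=t$. Therefore $Ee_i(t)=0$, $Ee_i(t)^2\le C/M$, and
$$E\{e_i(t)-e_i(v)\}^2\le\sum_{j\ne i}\omega_{ij}^2|p_j(t)-p_j(v)|\le Ch/M.\tag{A.8}$$
Now split $J_i$ into three terms:
$$\begin{aligned}J_i={}&\rho_i(v)\int_I\{\kappa(t+e_i(v))-\kappa(t)\}\,dt\\&+\rho_i(v)\int_I\{\kappa(t+e_i(t))-\kappa(t+e_i(v))\}\,dt\\&+\int_I\{\bar\rho_i(t)-\rho_i(v)\}\{\kappa(t+e_i(t))-\kappa(t)\}\,dt .\end{aligned}$$
Recall that $|I|=4h$, $|\kappa'|\le C/h$ and $|\kappa''|\le C/h^2$.

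The first term only translates the kernel, so it vanishes when $|e_i(v)|\le h$. It is always bounded by $Ch$, and by (A.5) it satisfies both bounds in (A.7).

The second term has second moment at most $Ch/M$, by (A.8). For its mean, let $\xi$ be Bernoulli with parameter $p$ and let $\Phi$ be a $C^2$ function. Then
$$\Big|\frac{d}{dp}E\Phi(\omega(\xi-p))\Big|=\big|\Phi(\omega-\omega p)-\Phi(-\omega p)-\omega E\Phi'(\omega(\xi-p))\big|\le\omega^2\sup|\Phi''| .$$
Change $p_j(v)$ to $p_j(t)$, one index at a time. By (A.8), the mean of the integrand is at most $Ch^{-2}\cdot h/M$ in absolute value. The mean of the term is thus at most $C/M$ in absolute value.

The third term has second moment at most $C\nu_i^2/M$. Since $Ee_i(t)=0$, Taylor's formula bounds its absolute mean by $C\nu_i/(Mh)$. This proves (A.7).

**Step 4: from $\bar V_i$ to $\widehat V_i$, the variance.** The bounds on $\kappa'$ and $Ee_i(t)^2$ give $\sum_iED_i^2\le CN/(Mh^2)=o(N)$. If $\|W_i-W_j\|>2h_w$, then $D_i$ and $D_j$ depend on disjoint sets of firms and are independent.

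For any other pair $i\ne j$, define $D_i'$ by replacing $X_j^1$ in $G_i$ with an independent copy. Define $D_j'$ symmetrically. This changes $\widehat V_i$ by at most $C/M$. So, with $\Lambda_i=|\eta_i|\mathbb 1(\bar V_i\in I)$,
$$|D_i-D_i'|\le C\Lambda_i/(Mh),\qquad |D_i|+|D_i'|\le C\Lambda_i .$$
The variables $\Lambda_i$ and $\Lambda_j$ are independent, with means at most $Chh_z^d$. Hence $|ED_iD_j-ED_i'D_j'|\le Ch_z^{2d}h/M$.

Given the two copies and the other firms, $D_i'$ and $D_j'$ are independent. Their conditional means have the same marginal laws as $h_z^dJ_i$ and $h_z^dJ_j$. By Cauchy–Schwarz and (A.7),
$$|\mathrm{Cov}(D_i,D_j)|\le Ch_z^{2d}(\nu_i+\nu_j)/M .$$
Each $i$ has at most $CM$ such partners. The covariances therefore sum to at most $Ch_z^{2d}\sum_i\nu_i=O_P(Nh_z^d)$, which is $o_P(N)$ because $d\ge1$.

Finally, bound the expected absolute value of each of the two sums by its absolute mean plus its standard deviation. All the bounds used are free of $a$. ∎

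**Proof of Theorem 3.2.** Let $a_s(Y)=\mathbb 1(Y\le s)-F_0(s)$, and put
$$\widehat S(s)=\sum_ia_s(Y_i)L_i\kappa(\widehat V_i),\qquad \widehat Q=\sum_iL_i\kappa(\widehat V_i).$$
Then $\widehat F-F_0=\widehat S/\widehat Q$, and likewise for the oracle. By (D1) and (A.2), $\widehat F=\widetilde F=F_0=1$ on $[y_*,\infty)$ with probability tending to one. All integrals in $s$ can thus be taken over $[0,y_*]$.

For bounded $a$, the function $\theta\mapsto E[a(Y)\mathbb 1(X\le x)|\theta]f_{V,Z}(\theta)$ is Lipschitz near $\theta_0$. Indeed, by (D1) it is the average over $W$ of $\mathbb 1(u\le\tau)$ times a bounded Lipschitz function, and $\tau$ has a bounded density near $v$. In particular $\ell$ is Lipschitz, and $\widetilde Q/N\to\ell(\theta_0)$ in probability. By (A5) and the symmetry of $k$, uniformly in $s$,
$$E\widetilde S(s)=n\int\kappa(u)K\Big(\frac{\bar z-z}{h_z}\Big)\ell(\theta)\{F(s|\theta)-F_0(s)\}\,d\theta=O(N\bar h^2)=o(\sqrt N).$$
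Since $\mathrm{Var}\,\widetilde S(s)\le CN$, it follows that $\int\widetilde S^2=O_P(N)$.

(i) Lemma A.2 with $a=1$ gives $\widehat Q-\widetilde Q=o_P(N)$. With $a=a_s$, integrated over $s$, it gives $\int|\widehat S-\widetilde S|=o_P(\sqrt N)+O_P(N/(Mh))$. As $t\mapsto t^m$ is $m$-Lipschitz on $[0,1]$,
$$|\widehat\lambda_m-\widetilde\lambda_m|\le\frac my\Big\{\frac1{\widehat Q}\int|\widehat S-\widetilde S|+\Big|\frac1{\widehat Q}-\frac1{\widetilde Q}\Big|\int|\widetilde S|\Big\}=o_P(N^{-1/2})+O_P\Big(\frac1{Mh}\Big).$$

(ii) Taylor's formula for $t^m$ and the bound $\int(\widetilde F-F_0)^2=O_P(1/N)$ give
$$\widetilde\lambda_m-\lambda_m=\frac{\ell(\theta_0)}{\widetilde Q}\sum_iA_i\,\kappa(V_i)K\Big(\frac{Z_i-z}{h_z}\Big)+O_P(1/N).$$
The summands are i.i.d. and bounded. By the preceding paragraph, the sum has mean $o(\sqrt N)$ and variance $N\{\sigma^2+o(1)\}$. Since $N\to\infty$, Lindeberg's central limit theorem gives $\sqrt N(\widetilde\lambda_m-\lambda_m)\to\mathcal N(0,\sigma^2)$. Part (i) transfers the limit to $\widehat\lambda_m$ when $\sqrt N=o(Mh)$. ∎

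## Appendix B: Verification of the Examples

**Example 4.1.** Here $N=n^{0.55}$ and $Mh^2=n^{0.5}$, so (A1)(a),(b) hold. Moreover $h=o(b)$, $b=o(h_w)$ and $Nh_w^5\to\infty$.

The instrument is uniform on a parallelogram, $F_1(s|w)=H(s-w^1)$, and $f=1/\varphi$ on its support. This gives (A0), (A3), (A4) and (A6). For $u$ near $v$ the frontier is linear and increasing over the range of the inputs, which with $h=o(b)$ gives (C1)–(C4) and (C).

For (A5), note that $F(s|\theta)$ is the conditional mean of $\min(1,s/\varphi)$. Averaging over $X^2$ and $X^3$ turns this Lipschitz function into a $C^2$ function of $\chi(u)X^1+\gamma u$, with bounded derivatives. Given $X\le x$ and $V=u$, the variable $\chi(u)X^1$ has the law of $\chi(u)\{u+(1-u)U'\}$ with $U'$ uniform, and this expression is smooth in $u$. So (A5) holds.

Let $(S^1,S^2)$ have density $K$, and put $\beta(r)=E[S^1\mid S^2-S^1\le r]$. This function is continuous and positive on $[0,1]$, so $2c_0\le\beta\le1$ there for some $c_0>0$. Take $\gamma=8/c_0$. Consider a firm satisfying
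$$r:=\frac{1-W^2+W^1}{h_w}\in[0,1],\qquad \tfrac12-W^1\in[2h_w,3h_w],\qquad |V-h_w\beta(r)-\tfrac12|\le\tfrac h2,$$
$$X^2,X^3\in[\tfrac12-h_w,\tfrac12],\qquad U\ge1-h_w/\gamma,\qquad |Z-z|\le h_z .$$
This event has probability $2hh_zh_w^5/\gamma$. Since $Nh_w^5\to\infty$, the sample contains such a firm with probability tending to one.

Its first-stage bias is $B_n=-h_w\beta(r)$, so (A.2) places it in the estimated window. It has $1-3h_w\le X^1\le1$ and $V\ge\frac12+c_0h_w$, whence $\varphi\ge\phi_0+3h_w$. As $\varphi\le2\gamma$, we get $Y\ge\varphi-2h_w\ge\phi_0+h_w$. Therefore $(\phi_0-\widehat\phi)/b\le-h_w/b\to-\infty$.

**Example 4.2.** Here $N=n^{0.6}$ and $M=n^{0.45}$, so (A1)(a),(c) hold. Since $EW=7/12$ and $X\le x$ always, $F(s|\theta)=s$ on $[0,1]$. We also have $\tau=1$, $\ell=1$, and $F_1(\psi(w,u)|w')=u+w-w'$ locally. The remaining assumptions follow directly.

Take $a(Y)=Y-1/2$. The proofs above give
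$$\widehat\lambda_1-\widetilde\lambda_1=\frac{h_z}{\widehat Q}\sum_iEJ_i+o_P(N^{-1/2}),\qquad \widehat Q/N\xrightarrow{P}1,$$
where the means are conditional on $\mathcal W$. Uniformly in $i$ and $t\in I$, we have $\bar\rho_i(t)=|t-v|(W_i-\frac7{12})/6+o(h)$, and $p_j(t)=\frac12+o(1)$ when $\omega_{ij}>0$. Since $Ee_i(t)^4\le C/M^2$ and $k''$ is uniformly continuous,
$$E\kappa(t+e_i(t))-\kappa(t)=\tfrac18\,\kappa''(t)\sum_j\omega_{ij}^2+o\Big(\frac1{Mh^2}\Big).$$
Using $\int|t-v|\kappa''(t)\,dt=2k(0)$, we obtain
$$EJ_i=\frac{k(0)}{24}\Big(W_i-\frac7{12}\Big)\sum_j\omega_{ij}^2+o(1/M).$$
By the law of large numbers, $M\sum_j\omega_{ij}^2-\int k^2/f_W(W_i)\to0$ in probability for each $i$. This difference is bounded under (A.4), so by exchangeability its average absolute value also tends to zero. Hence
$$\frac Mn\sum_iEJ_i\xrightarrow{P}\frac{k(0)}{24}\int k^2\int_0^1\Big(w-\frac7{12}\Big)dw=-\frac{k(0)}{288}\int k^2 .$$
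Since $N^{-1/2}=o(1/(Mh))$, the claim follows.

## References

[1] Cazals, C., Florens, J.P. and Simar, L., 2002, Nonparametric frontier estimation: a robust approach, Journal of Econometrics 106, 1–25.

[2] Chen, Q., Syrgkanis, V. and Austern, M., 2022, Debiased machine learning without sample-splitting for stable estimators, arXiv:2206.01825.

[3] Daouia, A., Florens, J.P. and Simar, L., 2010, Frontier estimation and extreme value theory, Bernoulli 16, 1039–1063.

[4] Daraio, C. and Simar, L., 2005, Introducing environmental variables in nonparametric frontier models: a probabilistic approach, Journal of Productivity Analysis 24, 93–121.

[5] Deprins, D., Simar, L. and Tulkens, H., 1984, Measuring labor inefficiency in post offices, in The Performance of Public Enterprises, North-Holland, 243–267.

[6] Efron, B. and Stein, C., 1981, The jackknife estimate of variance, Annals of Statistics 9, 586–596.

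[7] Farrell, M.J., 1957, The measurement of productive efficiency, Journal of the Royal Statistical Society A 120, 253–281.

[8] Hoeffding, W., 1963, Probability inequalities for sums of bounded random variables, Journal of the American Statistical Association 58, 13–30.

[9] Imbens, G.W. and Newey, W.K., 2009, Identification and estimation of triangular simultaneous equations models without additivity, Econometrica 77, 1481–1512.

[10] Jeong, S.O., Park, B.U. and Simar, L., 2010, Nonparametric conditional efficiency measures: asymptotic properties, Annals of Operations Research 173, 105–122.

[11] Lindeberg, J.W., 1922, Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung, Mathematische Zeitschrift 15, 211–225.

[12] Mammen, E., Rothe, C. and Schienle, M., 2012, Nonparametric regression with nonparametrically generated covariates, Annals of Statistics 40, 1132–1170.

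[13] Matzkin, R.L., 2003, Nonparametric estimation of nonadditive random functions, Econometrica 71, 1339–1375.

[14] Park, B.U., Simar, L. and Weiner, C., 2000, The FDH estimator for productivity efficiency scores: asymptotic properties, Econometric Theory 16, 855–877.

[15] Powell, J.L., Stock, J.H. and Stoker, T.M., 1989, Semiparametric estimation of index coefficients, Econometrica 57, 1403–1430.

[16] Simar, L., Vanhems, A. and Van Keilegom, I., 2013, Unobserved heterogeneity and endogeneity in nonparametric frontier estimation, ISBA Discussion Paper 2013/54, Université catholique de Louvain.

[17] Simar, L., Vanhems, A. and Van Keilegom, I., 2016, Unobserved heterogeneity and endogeneity in nonparametric frontier estimation, Journal of Econometrics 190, 360–373.

[18] Stute, W., 1984, Asymptotic normality of nearest neighbor regression function estimates, Annals of Statistics 12, 917–926.
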